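# On an isolation lemma for the whole Pareto set and the optimal exponent of regularization of a vector trajectorial problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a linear multicriteria problem on an arbitrary system of subsets of an $m$-element set. Optimality is understood in the Pareto–lexicographic sense of Bukhtoyarov and Emelichev, with $k$ criteria in the leading group. Add to every cost an independent uniform integer from $[-w,w]$, and let $M$ be $w$ plus the largest absolute initial cost. We prove that the resulting problem fails to be quasistable with probability at most $630^k m^{3k-2}M^{k-1}/w^{2k-1}$. For fixed $k\ge2$ and $200k\lceil\log_2M\rceil\le m\le w$, this bound, truncated at 1, is attained up to a factor polylogarithmic in $M$.

It follows that costs from $[-1,1]$ can always be changed by at most $\varepsilon\le1$ so that the quasistability radius in the metric $l_\infty$ becomes at least $\varepsilon^{2-1/k}/(4000m^4)$. Among guarantees depending polynomially on $m$, the exponent $2-1/k$ is optimal, even for arbitrary real perturbations. For uniform continuous noise the corresponding exponent is at least $k$.

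**Mathematics Subject Classification:** 90C27, 90C29, 90C31, 05D40.

**Key words and phrases:** vector trajectorial problem, Pareto set, quasistability radius, regularization, isolation lemma.

## 1 Introduction

A discrete problem is quasistable if all its optimal solutions remain optimal under small changes of the costs. Criteria for this property and formulas for its radius are known for many optimality principles [1–4]. In particular, Bukhtoyarov and Emelichev [1] found the radius when the criteria are divided into groups, with the Pareto order inside each group and the lexicographic order between groups.

Such a formula may return zero or an exponentially small number. One then wants to regularize the problem, that is, to pass to a nearby stable one [3, 4]. This is useful only if the new radius is reasonably large. With one criterion, a change of size $\varepsilon$ in favour of one optimal solution gives radius $\varepsilon$. With several criteria there may be exponentially many optimal solutions, and favouring one harms others. How large a radius can be secured for all of them at once?

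Let $k$ be the size of the leading group, so that for the Pareto principle $k$ is the number of all criteria. We obtain the following results for linear criteria.

* Theorem 1 is an isolation lemma for the whole Pareto set of any set system. For example, let the costs be independent uniform integers from $[-w,w]$ with $w\ge1260m^{3-2/k}$. Then, with probability at least $1-2^{-k}$, *every* nondominated vector is attained by exactly one solution. A range of order $m^3$ therefore serves any number of criteria.
* Theorem 2 shows that, for fixed $k\ge2$ and in the range given in the abstract, the probability bound is sharp in $m$, $w$ and $M$ up to logarithms.
* Theorem 3 shows that, for costs in $[-1,1]$, the best radius that can be guaranteed is $\varepsilon^{2-1/k}$ up to factors polynomial in $m$, provided $\varepsilon\le1/2$ and $m\ge2k\lceil\log_2(1/\varepsilon)\rceil$. The perturbation is sampled without looking at the feasible set. The exact power of $m$ is not determined here.
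* Theorem 4 shows that uniform continuous noise, although it makes every problem quasistable almost surely, may give a radius of only $\varepsilon^k$ up to logarithms (for fixed $k$, with probability at least $2/5$).

For $k=1$, Theorem 1 is the isolation lemma of Mulmuley, Vazirani and Vazirani [5] up to a constant. Under continuous noise, gaps in scalar and constrained problems were estimated by Beier and Vöcking [6], and scalar stability radii by Friedlander [7]. The closest multicriteria work is that of Röglin and Teng [8] on the number of efficient solutions and the gaps between them. Their bound on the number was improved in [9, 10]. These multicriteria estimates also concern continuous noise, and their degrees grow with $k$. We know of no earlier polynomial guarantee for the quasistability radius whose degree is independent of $k$.

The proof of Theorem 1 develops Ta-Shma's proof of the scalar lemma by an injection [11], using sign perturbations like those in Lemma 2 of [1]. The proof of Theorem 2 borrows two ideas: elements of small reduced cost, as in the analysis of random knapsacks [12], and random linear images of a cube, as in [13].

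## 2 Basic definitions and notations

Put $N_n=\{1,\dots,n\}$. Let $E=\{e_1,\dots,e_m\}$, $m\ge2$, and let $T\subseteq2^E$, $|T|\ge2$, be a system of trajectories. We identify trajectories with their incidence vectors and write $\Delta(t,t')$ for the Hamming distance. A matrix $A\in\mathbf R^{n\times m}$ with rows $A_i$ defines the vector criterion
$$At\to\min_{t\in T}.$$
The norm $\|A\|$ is the largest absolute value of an entry.

Let $\mathcal I=(I_1,\dots,I_s)$ be a partitioning of $N_n$ into nonempty groups. A trajectory $t'$ is *preferred* to $t$ if $At'\ne At$ and $A_it'\le A_it$ for all $i$ in the first group on which these vectors differ. This relation is acyclic [1]. Denote by $T^n(A,\mathcal I)$ the set of trajectories to which none is preferred, and by $Z^n(A,\mathcal I)$ the problem of finding this set.

The *quasistability radius* $\rho^n(A,\mathcal I)$ is the supremum of the numbers $\eta>0$ such that
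$$\|B\|<\eta\ \Rightarrow\ T^n(A,\mathcal I)\subseteq T^n(A+B,\mathcal I).$$
It is zero if there are no such numbers. The problem is *quasistable* if its radius is positive.

Throughout, $k=|I_1|$. For $C\in\mathbf R^{k\times m}$, we say that $t'$ *dominates* $t$ if $Ct'\le Ct$ and $Ct'\ne Ct$. The undominated, or *efficient*, trajectories form the Pareto set $P(C)$. A *tie* of $C$ is a pair of different efficient trajectories with the same cost vector. Put
$$\mu(t,C)=\min_{x\in T\setminus\{t\}}\ \max_{i\in N_k}\frac{C_i(x-t)}{\Delta(x,t)},\qquad \rho(C)=\min_{t\in P(C)}\mu(t,C).$$
The theorem of [1] states that, if $C$ consists of the rows of $A$ with indices in $I_1$, then
$$\rho^n(A,\mathcal I)=\min_{t\in T^n(A,\mathcal I)}\mu(t,C).\tag{1}$$

Let $\mathbf 1$ be the all-ones vector. Let $G_t$ be the $k\times m$ matrix each of whose rows is $\mathbf 1-2t$, so that $G_t(x-t)=\Delta(x,t)\mathbf 1$ for every trajectory $x$. The first two properties are immediate.

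**Property 1.** *We have $\mu(t,C)\ge0$ for $t\in P(C)$, and $\rho(C)=0$ if and only if $C$ has a tie. An integer matrix without ties satisfies $\rho(C)\ge1/m$. Moreover, $\rho(C)\le\|C\|$ and $\rho(\theta C)=\theta\rho(C)$ for $\theta>0$.*

**Property 2.** *For any trajectory $t$, matrix $D$ and number $\alpha$,*
$$\mu(t,C+D)\ge\mu(t,C)-\|D\|,\qquad \mu(t,C+\alpha G_t)=\mu(t,C)+\alpha.$$

**Property 3.** *For $A$ and $C$ as in (1), $\rho^n(A,\mathcal I)=\rho(C)$. If $C$ has no ties, then $T^n(A,\mathcal I)=P(C)$.*

**Proof.** Domination implies preference, so $T^n(A,\mathcal I)\subseteq P(C)$. If $t'$ is preferred to $t\in P(C)$, then $Ct'=Ct$. Hence without ties the two sets coincide, and (1) applies.

If there is a tie with cost vector $z$, then by acyclicity the class $\{t:Ct=z\}$ contains a member $t$ of $T^n(A,\mathcal I)$. It satisfies $\mu(t,C)=0$, so both radii vanish. ∎

Accordingly, in the proofs we keep only the $k$ rows of the leading group.

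For a positive integer $w$, a *$w$-noise* is a random matrix with independent entries uniform on $\{-w,\dots,w\}$. Put
$$\Phi=\Phi_k(m,w,M)=\frac mw\left(\frac{m^3M}{w^2}\right)^{k-1}.$$
The radius that regularization can guarantee is
$$R_k(m,\varepsilon)=\inf_{T,\ \|A\|\le1}\ \ \sup_{\|B\|\le\varepsilon}\rho^n(A+B,\mathcal I).$$
By Property 3, it depends on $n$ and $\mathcal I$ only through $k$. The choice $A=0$ shows that $R_k(m,\varepsilon)\le\varepsilon$.

## 3 Lemmas

For $y\in\mathbf R^k$ write $\operatorname{osc}(y)=\max_iy_i-\min_iy_i$. The first lemma recovers a trajectory from rough information about its costs by the standard Chebyshev scalarization.

**Lemma 1.** *If $\mu(t,C)>\operatorname{osc}(Ct-z)$, then $t$ is the unique minimizer of $\max_i(C_ix-z_i)$ over $x\in T$.*

**Proof.** Let $x\ne t$. Since $\mu(t,C)>0$, some index $i$ satisfies $C_ix\ge C_it+\mu(t,C)$. Hence
$$C_ix-z_i\ge\min_l(C_lt-z_l)+\mu(t,C)>\max_l(C_lt-z_l).\qquad∎$$

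The next three lemmas serve to construct bad systems of trajectories.

**Lemma 2.** *Let $Q$ be a positive integer. Suppose that a finite set of at least $2Q$ points is labelled by at most $Q$ linearly ordered labels. Keep each point independently with probability $1/(2Q)$. Then, with probability at least $1/(11Q)$, the least label among the kept points occurs at least twice.*

**Proof.** Sort the points by label and consider the first $2Q$. By the Cauchy–Schwarz inequality, they contain at least $\frac12(4Q^2/Q-2Q)=Q$ pairs with equal labels. For each such pair, the probability that exactly this pair is kept among the first $2Q$ points is
$$\frac1{4Q^2}\left(1-\frac1{2Q}\right)^{2Q-2}\ge\frac1{4eQ^2}.$$
These events are disjoint, each implies the assertion, and $4e<11$. ∎

Let $k\ge2$, $b\ge0$ and $g\ge1$ be integers, and let $\delta>0$. A *frame* with parameters $(b,g,\delta)$ consists of disjoint *bundles* of $g$ elements of $E$, indexed by the pairs $(i,p)$ with $i\in N_{k-1}$ and $0\le p<b$. Its matrix $F$ is defined as follows. An element of the bundle $(i,p)$ has cost $2^p\delta$ in row $i$ and cost $-2^p\delta$ in row $k$. All other entries are zero.

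An *address* is a union of bundles, so there are $K=2^{(k-1)b}$ addresses. Each trajectory in our examples is the union of an address and a subset of a *core*, a fixed set disjoint from the bundles.

**Lemma 3.** *Let $t$ and $t'$ have different addresses, and let $|D_i(t'-t)|<g\delta$ for all $i$. Then $t'$ does not dominate $t$ under $F+D$.*

**Proof.** The vector $F(t'-t)/(g\delta)$ is integer and has zero sum. It is nonzero by uniqueness of binary expansions. Hence one of its coordinates is at least 1. ∎

Given a $k\times r$ matrix $X$, call $S\subseteq\{0,1\}^r$ a *lower set* if $x\in S$, $x'\in\{0,1\}^r$ and $Xx'\le Xx$ imply $x'\in S$.

**Lemma 4.** *Let $k\ge2$, and let positive integers $\sigma,r,w$ satisfy $\sigma\ge6k\log_2w$ and $14\sigma\le r\le w$. Put*
$$a=\lceil6\sigma w/r\rceil,\qquad h=\sigma a,\qquad Q=(5kh)^k,\qquad K'=\frac1{160}\left(\frac{w^2}{120k^2h^2}\right)^{k-1}.$$
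*Let $X$ be a $k\times r$ $w$-noise. With probability at least $1/2$, there are at least $K'$ pairwise disjoint lower sets, each having at least $2Q$ points and at most $Q$ different cost vectors.*

**Proof.** The hypotheses give $\sigma\ge20$ and $a\le7\sigma w/r\le w/2$. Let $Y$ consist of the first $k-1$ rows of $X$, and write the $j$-th column as $X^j=(y^j,\xi_j)$.

Call $\nu=(\bar\nu,1)$ a *normal* if every coordinate of $\bar\nu$ lies in $[\frac1{4k},\frac1{2k}]$ and differs from $\frac1{4k}$ by a multiple of $6h/w$. The number of normals is between $(w/(24kh))^{k-1}$ and $w^k$. Always $|\bar\nu\cdot y^j|<w/2$.

Let $x^\nu$ be the incidence vector of $\{j:\nu\cdot X^j<0\}$. Define the *depth* of $x\in\{0,1\}^r$ by
$$d_\nu(x)=\nu\cdot X(x-x^\nu)=\sum_{j:\ x_j\ne x^\nu_j}|\nu\cdot X^j|\ \ge0.$$

*Step 1: many points of small depth.* Fix $\nu$. Call $j$ *active* if $0\le\nu\cdot X^j<a$. Whatever $y^j$ is, exactly $a$ admissible values of $\xi_j$ make $j$ active. Thus the set of active indices is independent of $Y$. Its size is binomial with mean $ra/(2w+1)\ge2\sigma$. By Chebyshev's inequality, the size is at least $\sigma$ with probability at least $1-2/\sigma\ge0.9$.

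Condition on such an active set. Let $V$ consist of the $2^\sigma$ Boolean vectors supported on its first $\sigma$ indices. For $v\in V$, the vector $x^\nu+v$ is Boolean and has depth less than $h$.

Divide $V$ into *cells* according to the value $c=\lfloor Yv/h\rfloor\in\mathbf Z^{k-1}$. Let $p_c$ be the fraction of $V$ in cell $c$. Two different vectors fall into the same cell with probability at most
$$\left(\frac{2h-1}{2w+1}\right)^{k-1}\le\kappa:=(h/w)^{k-1}.$$
Hence the expectation of $\sum_cp_c^2$ is at most $\kappa+2^{-\sigma}\le2\kappa$.

Call $\nu$ *good* if there are at least $\sigma$ active indices and $\sum_cp_c^2\le20\kappa$. By Markov's inequality, each normal is good with probability at least $0.8$. By the same inequality, at least half of the normals are good with probability at least $0.6$.

*Step 2: lower sets of a good normal.* There are at most $(2\sigma w+1)^{k-1}\le w^{2k}$ nonempty cells, and $Q\le w^{3k}$. The cells with fewer than $2Q$ members therefore contain at most $2w^{5k}\le2^{\sigma-1}$ vectors in total. By the Cauchy–Schwarz inequality, at least $1/(80\kappa)$ cells have $2Q$ or more members.

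For such a cell $c$ consider the lower set
$$S_c=\{x:\ Xx\le X(x^\nu+v)\text{ for some }v\text{ in cell }c\}.$$
It has at least $2Q$ points. For $x$ and $v$ as in this definition, the vector $u=X(x^\nu+v-x)$ is nonnegative, and $\nu\cdot u=d_\nu(x^\nu+v)-d_\nu(x)$. Consequently $d_\nu(x)<h$ and $u_i<4kh$ for $i<k$. It follows that
$$h(c_i-4k)<Y_i(x-x^\nu)<h(c_i+1),\qquad i\in N_{k-1}.\tag{2}$$
So each of the first $k-1$ costs takes at most $5kh$ values on $S_c$. Once these costs are fixed, the condition $0\le d_\nu(x)<h$ leaves at most $h$ values for the last one. Thus $S_c$ has at most $Q$ cost vectors.

By (2), different cells that are congruent modulo $5k$ give disjoint lower sets. Taking the most frequent residue class, we obtain at least $\frac1{80}(w/(5kh))^{k-1}$ disjoint lower sets. All their points have depth less than $h$.

*Step 3: different normals.* Let $\nu\ne\nu'$. Say that a column $j$ *separates* them if $\nu\cdot X^j\ge h$ and $\nu'\cdot X^j\le-h$. In that case $d_\nu(x)<h$ forces $x_j=0$, whereas $d_{\nu'}(x)<h$ forces $x_j=1$. The lower sets constructed for the two normals are then disjoint.

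Some coordinate of $\bar\nu-\bar\nu'$ has absolute value at least $6h/w$. The corresponding term of $(\bar\nu-\bar\nu')\cdot y^j$ is at least $3h$ with probability at least $1/4$. Independently, the sum of the other terms is nonnegative with probability at least $1/2$. When both events occur, the interval
$$[\,h-\bar\nu\cdot y^j,\ -h-\bar\nu'\cdot y^j\,]\subset[-w,w]$$
contains at least $h$ integers, and any $\xi_j$ in it makes $j$ separating.

A column thus separates with probability at least $h/(24w)$. The probability that some pair of normals has no separating column is at most
$$w^{2k}e^{-rh/(24w)}\le2^\sigma e^{-\sigma^2/4}<0.1.$$

So, with probability at least $1/2$, at least half of the normals are good and all pairs are separated. The number of disjoint lower sets is then at least
$$\frac12\left(\frac w{24kh}\right)^{k-1}\cdot\frac1{80}\left(\frac w{5kh}\right)^{k-1}=K'.\qquad∎$$

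The last lemma is needed only for the corollaries. It is an integer form of the familiar device of adding the sum of all criteria to each criterion (cf. [3, 4]).

**Lemma 5.** *Let $C$ be an integer $k\times m$ matrix with $\|C\|\le H$, where $H$ is a positive integer. Put $\lambda=kmH+1$ and $\widehat C_i=\lambda C_i+\sum_lC_l$. Then $\|\widehat C\|\le2kmH^2$, and:*

(a) *$C_i(t'-t)\ge1$ implies $\widehat C_i(t'-t)\ge1$;*

(b) *if $t'$ dominates $t$ under $C$, then $\widehat C(t'-t)\le-\mathbf 1$;*

(c) *if $C$ has no ties and $\|D\|<1/m$, then $\widehat C+D$ has no ties and $P(\widehat C+D)=P(C)$.*

**Proof.** We have $\|\widehat C\|\le(\lambda+k)H\le2kmH^2$. The sum $\sum_lC_l(t'-t)$ has absolute value at most $\lambda-1$, which gives (a). Under domination this sum is at most $-1$, which gives (b).

In (c), $|D_i(t'-t)|<1$ for all $i$. By (b), dominated trajectories remain dominated. By (a), each $t\in P(C)$ remains strictly better than any other given trajectory in some criterion. ∎

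## 4 Theorems

**Theorem 1.** *Let $T$ be any system of trajectories, $\mathcal I$ any partitioning with $|I_1|=k$, and $A\in\mathbf R^{n\times m}$. If $X$ is an $n\times m$ $w$-noise and $M\ge\|A\|+w$, then*
$$\Pr\{Z^n(A+X,\mathcal I)\text{ is not quasistable}\}\le\frac{30m}w\left(\frac{630m^3M}{w^2}\right)^{k-1}\le630^k\Phi.$$

**Proof.** We may assume $w\ge20m$, since otherwise the bound exceeds 1. Put $q=\lfloor w/(4m)\rfloor$, so that $q\ge w/(5m)$. Let $\mathcal C$ be the set of values of $A+X$ that have a tie.

For each $C\in\mathcal C$ fix a tie $\{t,t'\}$. Let $j$ be the first coordinate in which its members differ, and name them so that $t_j=0$ and $t'_j=1$. For $u\in\{0,\dots,q-1\}^k$, let $U$ be the matrix with $j$-th column $u$ and zeros elsewhere. Define
$$C'=C+U+2qG_{t'},\qquad C''=C'+4qG_t,$$
$$z_i=q\left\lfloor\frac{C_it-C_kt}q\right\rfloor,\qquad i\in N_k.$$
We show that the map $(C,u)\mapsto(C'',z)$ is injective.

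First we recover $t$. Since $\|C'-C\|<3q$, Properties 1 and 2 give $\mu(t,C'')>q$. Since $Ut=0$, the vectors $C''t$ and $Ct$ differ by a multiple of $\mathbf 1$. Hence $\operatorname{osc}(C''t-z)<q$. By Lemma 1, the pair $(C'',z)$ determines $t$, and therefore also $C'=C''-4qG_t$.

Next we recover $t'$. Properties 1 and 2 give $\mu(t',C')>q$. The equality $Ct=Ct'$ yields
$$C't'-C't=u-2q\Delta(t,t')\mathbf 1.\tag{3}$$
This vector has oscillation less than $q$. So Lemma 1, applied with the already known vector $C't$ in place of $z$, determines $t'$.

Now $j$ and $\Delta(t,t')$ are known. Equation (3) gives $u$, and then $C=C'-U-2qG_{t'}$. This proves injectivity.

It remains to count the images. The matrix $C''-A$ is integer and has norm at most $w+7q$. Further, $z_k=0$ and $|C_it-C_kt|\le2mM$. So each of the other coordinates of $z$ takes at most $4mM/q+2\le21m^2M/w$ values. Therefore
$$|\mathcal C|\,q^k\le(2w+1+14q)^{km}\left(\frac{21m^2M}w\right)^{k-1}.$$
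Since $(1+14q/(2w+1))^m\le e^{7/4}<6$, we obtain
$$\frac{|\mathcal C|}{(2w+1)^{km}}\le\left(\frac{30m}w\right)^k\left(\frac{21m^2M}w\right)^{k-1}.$$
By Properties 1 and 3, this is the required bound. ∎

**Theorem 2.** *Let $k=|I_1|\ge2$ and $L=\lceil\log_2M\rceil$, and suppose that $200kL\le m\le w\le M$. There exist a system $T$ and an integer matrix $A$ with $\|A\|+w\le M$ such that, for a $w$-noise $X$,*
$$\Pr\{Z^n(A+X,\mathcal I)\text{ is not quasistable}\}\ge\frac14\min\left\{1,\ \frac\Phi{(20kL)^{10k}}\right\}.$$

**Proof.** Put $g=\lfloor m/(2kL)\rfloor\ge m/(3kL)$ and $\delta=4kLw$. Let $b$ be the least nonnegative integer with $2^{b+1}\delta>M$. Let $A$ be the matrix of the frame with these parameters.

If $b=0$, then $A=0$. Otherwise both $\|A\|$ and $w$ are at most $M/2$. In either case $\|A\|+w\le M$, $b\le L$, and
$$K\ge\left(\frac M{8kLw}\right)^{k-1}.$$
Since $g\delta>mw$, Lemma 3 shows that under $A+X$ domination occurs only within an address.

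The bundles occupy at most $m/2$ elements. Let the other $r\ge m/2$ elements form the core. Apply Lemma 4 with $\sigma=6kL$ to the core columns of $X$. Here
$$h\le7\sigma^2w/r\le504(kL)^2w/m.\tag{4}$$
Choose $T$ at random, independently of $X$: keep each union of an address and a subset of the core independently with probability $1/(2Q)$.

Fix $X$ for which the conclusion of Lemma 4 holds. Take an address and one of the lower sets. Label the points of this lower set by their cost vectors, ordered lexicographically. Suppose that, at this address, the least kept label occurs twice. A trajectory dominating one of these two would have the same address, a core part in the same lower set, and a smaller label. This is impossible, so the two trajectories form a tie.

By Lemma 2, this event has probability at least $1/(11Q)$. There are at least $KK'$ such events. They are independent, because they concern disjoint sets of candidate trajectories. Hence, over the joint choice of $X$ and $T$, a tie occurs with probability at least
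$$\tfrac12(1-e^{-\tau})\ge\tfrac14\min\{1,\tau\},\qquad\text{where }\tau=\frac{KK'}{11Q}.$$
By (4) and the inequality $4800\cdot504^3<20^{10}$,
$$\tau\ge\frac1{8800kh}\left(\frac{wM}{4800k^4Lh^3}\right)^{k-1}\ge\frac\Phi{(20kL)^{10k}}.$$
Some fixed $T$ attains at least the average probability. It has at least two members, since this probability is positive. ∎

**Theorem 3.** *For all $k\ge1$, $m\ge2$ and $0<\varepsilon\le1$,*
$$R_k(m,\varepsilon)\ge\frac{\varepsilon^{2-1/k}}{4000\,m^{4-2/k}}.\tag{5}$$
*For every $T$ and every $A$ with $\|A\|\le1$, this radius is reached with probability at least $1-2^{-k}$ by a random perturbation of norm at most $\varepsilon$ whose distribution does not depend on $T$.*

*Conversely, if $\varepsilon\le1/2$, $\ell=k\lceil\log_2(1/\varepsilon)\rceil$ and $m\ge2\ell$, then*
$$R_k(m,\varepsilon)\le50\,\ell^3\varepsilon^{2-1/k}.\tag{6}$$

**Proof.** We begin with (5). Put
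$$w=\lceil3780\,m^{3-2/k}\varepsilon^{1/k-1}\rceil,\qquad\theta=\frac\varepsilon{w+1}.$$
Round the entries of $A/\theta$ towards zero to get an integer matrix $\widetilde A$. Let $C=\widetilde A+X$, where $X$ is a $w$-noise, and put $B=\theta C-A$. Then $\|B\|\le\varepsilon$ and $\|\widetilde A\|+w\le3w/\varepsilon$.

By Theorem 1, $C$ has a tie with probability at most
$$\left(\frac{1890\,m^{3-2/k}\varepsilon^{1/k-1}}w\right)^k\le2^{-k}.$$
Otherwise $\rho(A+B)\ge\theta/m$ by Property 1. This gives (5).

We turn to (6). For $k=1$ it follows from $R_1(m,\varepsilon)\le\varepsilon$, so let $k\ge2$. Take a frame with $g=1$ and $\delta=4\ell\varepsilon$, where $b$ is the least nonnegative integer with $2^b\delta>1$. Since $\delta\ge2\varepsilon$, we have $b\le\log_2(1/\varepsilon)$. Hence the bundles occupy fewer than $\ell$ elements, and
$$\|F\|\le1,\qquad\delta^{1-k}\le K\le2^{\ell-1}.\tag{7}$$
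Put $A=F$ and choose a core of $\ell$ elements. The remaining elements will belong to no trajectory. By Lemma 3, whenever $\|B\|\le\varepsilon$, domination under $A+B$ occurs only within an address.

Put $\Lambda=(K/(16k\ell^2))^{1/k}$. We claim that
$$R_k(m,\varepsilon)\le4\ell\varepsilon/\Lambda.\tag{8}$$
This is clear if $\Lambda<1$. Otherwise let $J=\lfloor\Lambda\rfloor$ and $Q=J^k$, so that $2Q\le2^\ell$. Divide $[-\ell\varepsilon,\ell\varepsilon]$ into $J$ consecutive intervals of length $\eta=2\ell\varepsilon/J$, assigning each division point to the interval on its right.

Every real matrix $B$ with $\|B\|\le\varepsilon$ defines a labelling of the subsets $x$ of the core. The label of $x$ lists the numbers of the intervals containing $B_1x,\dots,B_kx$. Order the $Q$ possible labels lexicographically.

The labelling is determined by the position of each row of $B$, restricted to the core, relative to $H=2^\ell(J-1)$ linear inequalities. These inequalities divide $\mathbf R^\ell$ into at most $\sum_{i\le\ell}\binom Hi\le(H+1)^\ell\le4^{\ell^2}$ parts. So at most $4^{k\ell^2}$ labellings arise.

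Keep each union of an address and a subset of the core independently with probability $1/(2Q)$. Fix a labelling. By Lemma 2, the probability that no address has a repeated least label is at most
$$e^{-K/(11Q)}\le e^{-16k\ell^2/11}<4^{-k\ell^2}.$$
Hence there is a single system $T$ in which, for every $B$, some address has a repeated least label.

Given $B$, consider the trajectories with that address and that label. Choose one, $t$, that is undominated among them under $A+B$. Any trajectory dominating $t$ would have the same address and a label no greater, hence the same label. So $t\in P(A+B)$. Another trajectory with this address and label differs from $t$ by at most $\eta$ in every criterion. Thus $\rho(A+B)\le\eta\le4\ell\varepsilon/\Lambda$, which proves (8).

Finally, (7) and (8) give
$$R_k(m,\varepsilon)\le4\ell\varepsilon(16k\ell^2)^{1/k}(4\ell\varepsilon)^{1-1/k}=16(4k)^{1/k}\ell^{2+1/k}\varepsilon^{2-1/k}.$$
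Since $(4k)^{1/k}\le\sqrt8$ for $k\ge2$, inequality (6) follows. ∎

The perturbation in (5) places all costs on a grid, where an advantage in a criterion is either zero or at least one step. Under continuous noise a trajectory can owe its efficiency to a tiny advantage in a single criterion. The next theorem shows that this can make the radius much smaller.

**Theorem 4.** *Let $k=|I_1|\ge2$, $0<\varepsilon\le1/2$, $\ell=k\lceil\log_2(1/\varepsilon)\rceil$ and $m\ge2\ell$. Let the entries of $B$ be independent and uniform on the interval $[-\varepsilon,\varepsilon]$. There exist $T$ and $A$ with $\|A\|\le1$ such that*
$$\Pr\{\rho^n(A+B,\mathcal I)\le(400\ell^2\varepsilon)^k\}\ge2/5.$$

**Proof.** Put $\delta=400\ell^2\varepsilon$. If $\delta^k\ge\varepsilon$, take $A=0$. Otherwise $\delta<1$. Construct the frame and the core as in the proof of (6), with this value of $\delta$. Then (7) holds, and $K>400\ell^2$. Put
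$$J=\lfloor K/20\rfloor,\qquad\eta=2\ell\varepsilon/J\le80\ell\varepsilon\delta^{k-1}\le\delta^k.$$

Choose an integer $c$ with $80\ell\le2^c<160\ell$. By (7), $c<\ell$. Mark $c$ elements of the core. Obtain $A$ from $F$ by giving the marked elements the columns
$$2^{p+1}\ell\varepsilon\,(0,1,\dots,1)^{\top},\qquad0\le p<c.$$
The marked columns and the noise together change the cost difference of two trajectories by at most $320\ell^2\varepsilon+2\ell\varepsilon<\delta$. Hence $\|A\|\le1$ and Lemma 3 applies.

At each address place the trajectories given by two independent uniform subsets $x,x'$ of the core. Call the pair *close* if $|B_1(x'-x)|\le\eta$ and the two subsets differ on a marked element.

For fixed $B$, the inequality $|B_1(x'-x)|\le\eta$ has probability at least $1/J$. This follows by dividing $[-\ell\varepsilon,\ell\varepsilon]$ into $J$ equal intervals and applying the Cauchy–Schwarz inequality. The probability that this inequality holds while the subsets agree on all marked elements has mean over $B$ at most
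$$2^{-\ell}+2^{-c}\eta/\varepsilon\le\frac1{20J}.$$
By Markov's inequality, with probability at least $0.9$ over $B$, each pair is close with conditional probability at least $1/(2J)$. There are $K\ge20J$ independent pairs. Hence some fixed $T$ contains a close pair with probability at least $0.9(1-e^{-10})>0.8$.

In every pair that differs on a marked element, let $x$ be the subset of larger cost under $A_2$. Then $(A_i+B_i)(x'-x)<0$ for all $i\ge2$. Almost surely $B_1(x'-x)\ne0$, and the change $B_1\mapsto-B_1$ preserves closeness. So, with probability at least $0.4$, some close pair satisfies $0<B_1(x'-x)\le\eta$. The trajectory $t$ corresponding to $x$ is then efficient, and $\mu(t,A+B)\le\eta$. ∎

## 5 Corollaries

Theorems 1 and 2 with $M=w$, and hence $A=0$, locate the range of random costs needed to isolate all efficient trajectories.

**Corollary 1.** *Let $X$ be a $w$-noise. If $w\ge1260m^{3-2/k}$, then for every $T$ the problem $Z^n(X,\mathcal I)$ is quasistable with probability at least $1-2^{-k}$. If $k\ge2$, $L=\lceil\log_2w\rceil$ and*
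$$200kL\le m\le w\le\frac{m^{3-2/k}}{(20kL)^{10}},$$
*then for some $T$ it fails to be quasistable with probability at least $1/4$.*

For $k=1$, which includes the lexicographic principle, this gives the linear range of [5]. For two and three criteria in the leading group, the required ranges are $m^2$ and $m^{7/3}$ up to logarithms.

Quasistability allows new optimal trajectories to appear. This too can be excluded at a polynomial price.

**Corollary 2.** *There is an absolute constant $c_0>0$ with the following property. For any $T$, $\mathcal I$, $\|A\|\le1$ and $0<\varepsilon\le1$, there is a matrix $A^*$ with $\|A^*-A\|\le2\varepsilon$ such that*
$$\|D\|<\frac{c_0\varepsilon^4}{km^8}\ \Rightarrow\ T^n(A^*+D,\mathcal I)=T^n(A^*,\mathcal I).$$

**Proof.** Take $w$, $\theta$ and a matrix $C$ without ties from the proof of (5). Apply Lemma 5 with $H=\lceil3w/\varepsilon\rceil$. Obtain $A^*$ by replacing the leading rows of $A$ with $\theta\widehat C/\lambda$. This matrix differs from $\theta C$ by at most $\theta kH/\lambda\le\varepsilon$.

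By Lemma 5(c) and Property 3, the optimal set is constant for $\|D\|<\theta/(\lambda m)$. It remains to note that $1/\theta=O(m^3/\varepsilon^2)$ and $\lambda=O(km^4/\varepsilon^2)$. ∎

For integer costs and the Pareto principle, regularization can also preserve every nondominated vector of the initial problem.

**Corollary 3.** *Let $A$ be an integer $n\times m$ matrix with $\|A\|\le H$, where $H$ is a positive integer. Without access to $T$, one can sample in expected polynomial time an integer matrix $A^*$ of norm $O(n^5m^{15}H^8)$ such that, for every $T$, the following statements hold with probability at least $1-2^{-n}$:*

(i) *$P(A^*)\subseteq P(A)$ and $\{At:t\in P(A^*)\}=\{At:t\in P(A)\}$;*

(ii) *$P(A^*+D)=P(A^*)$ whenever $\|D\|<1/m$.*

**Proof.** Here $k=n$. Put $w=5040nm^5H^2$ and $M=4nm^2H^2w$. Let $C=(mw+1)\widehat A+X$, where $X$ is a $w$-noise. Since $\|(mw+1)\widehat A\|+w\le M$, Theorem 1 shows that $C$ has no ties with probability at least $1-2^{-n}$.

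The noise changes any cost difference by at most $mw$. By Lemma 5(b), domination under $A$ therefore implies domination under $C$, so $P(C)\subseteq P(A)$. Given $t\in P(A)$, choose $t'\in P(C)$ with $Ct'\le Ct$. Lemma 5(a) forces $At'\le At$, and hence $At'=At$.

Put $A^*=\widehat C$, using $M$ as the bound in Lemma 5. Then $\|A^*\|\le2nmM^2=O(n^5m^{15}H^8)$. If $C$ has no ties, Lemma 5(c) gives (i) and (ii). ∎
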